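\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[normalem]{ulem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\proofstep}[1]{\par\medskip\noindent\uline{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Score Difference Estimation with Vanishing Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

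\begin{abstract}
The score difference $\nabla\log(q/p)$ is the correction that adapts a generative model from a source $p$ to a target $q$. For a Sobolev-regularized neural classifier, Xie, Blanchet and Xu proved the squared-error rate $\tilde{\mathcal O}(n^{-\frac{s-1}{d+2s-2}})$, which falls short of their lower bound $n^{-\frac{2(s-1)}{2s+d}}$. They assume $C^2$ densities that are bounded away from zero, and a Neumann boundary condition. We remove the positivity and boundary assumptions and determine what this costs. If the mixture density is $C^\beta$, $\beta\ge1$, and may vanish anywhere, the minimax rate over $s$-H\"older log-density ratios is
\[
n^{-\frac{2(s-1)}{2s+d}}+n^{-\frac{\beta+1}{\beta+3}}
\]
for all $s>1$ and $d\ge1$, with no logarithmic factor. Positivity is therefore unnecessary exactly when $4(s-1)\le(\beta+1)(d+2)$. Beyond this threshold, thin sheets of probability mass impose a dimension-free barrier. The same rate is optimal over the Sobolev classes of Xie, Blanchet and Xu throughout their range $\beta=2$, $s\le4$, up to one logarithm when $(d,s)=(2,4)$. The estimator keeps their network class and logistic loss, and centers the Sobolev penalty at a linear pilot estimate.
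\end{abstract}

\section{Introduction}

The score difference of a source density $p$ and a target density $q$ is the gradient of $f^\star=\log(q/p)$. Adding it to the score of $p$ gives the score of $q$. It is therefore the quantity to be learned when a pre-trained diffusion model is transferred to a new task \cite{ouyang} or corrected by a discriminator \cite{kim}.

Xie, Blanchet and Xu \cite{XBX} estimate it by training a sparse neural classifier with a penalty on its gradient. Let $\mu$ be the measure with density $\rho=(p+q)/2$. For $f^\star\in H^s$ with $2\le s\le4$, their main theorem states that, with high probability,
\begin{equation}\label{eq:old}
\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim n^{-\frac{s-1}{d+2s-2}}\log n .
\end{equation}
They also prove a minimax lower bound of order $n^{-2(s-1)/(2s+d)}$. The upper bound requires that $p$ and $q$ be $C^2$ and bounded away from zero, and that $f^\star$ satisfy a Neumann condition.

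Positivity is hard to justify in generative modeling, where most of the ambient space carries almost no data. One may hope that it is harmless, since the loss is weighted by $\mu$. For function values this is so \cite{GKKW}, but gradients behave differently. A $C^\beta$ density can put mass of order $\delta^{\beta+1}$ on an isolated sheet of thickness $\delta$. A unit change in the slope of $f^\star$ across the sheet moves its values there by only $\delta$. The change cannot be detected if $n\delta^{\beta+3}\lesssim1$, and yet it costs $\delta^{\beta+1}$ in the loss. No estimator can therefore beat
\begin{equation}\label{eq:rate}
r_n:=n^{-\frac{2(s-1)}{2s+d}}+n^{-\gamma},\qquad \gamma:=\frac{\beta+1}{\beta+3}.
\end{equation}

We show that no other geometry is worse. The support is unknown, and it may contain any number of curved sheets, filaments and cusps.
\begin{itemize}
\item For $C^2$ densities and $f^\star\in H^s$, $s\le4$, we replace \eqref{eq:old} by $r_n$, without positivity or a boundary condition (Theorem~\ref{thm:main}). One logarithm remains when $(d,s)=(2,4)$. If the densities are bounded below, the same estimator attains $n^{-2(s-1)/(2s+d)}$ for every $s$, which closes the gap in \cite{XBX}.
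\item The rate $r_n$ is a minimax lower bound, even when $\rho$ is known (Theorem~\ref{thm:lower}).
\item For H\"older log-density ratios, $r_n$ is attained for all $s>1$, $\beta\ge1$ and $d\ge1$ (Theorem~\ref{thm:holder}).
\end{itemize}

\paragraph{Closely related literature.}
Two bodies of work are relevant: derivative estimation with Sobolev penalties, and regression under degenerate designs.

When the design density is bounded below, the optimal exponent for a gradient is due to Stone \cite{stone}. Gradient-penalized networks were analyzed for regression in \cite{ding} and for score differences in \cite{XBX}. Xu and Yang \cite{XY} obtain the gradient rate $n^{-s/(2s+d)}$, up to logarithms, for a range of convex losses that includes the logistic loss. They use polynomial sieves and assume positivity and a Neumann condition, and their rate is optimal at $s=2$. Atchad\'e and Mukherjee \cite{AM} reach Stone's exponent, up to logarithms, with a higher-order penalty under a known uniform design. Holzmann and Meister \cite{HM} estimate a density ratio and its derivatives by local polynomials and prove optimal pointwise rates. The first exponent in \eqref{eq:rate} is thus classical. What we add is its validity uniformly over densities that vanish, the second exponent, and the threshold between the two.

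Degenerate designs are well studied for function values, both in $L^2(\mu)$ \cite{GKKW} and at a point \cite{gaiffas}. Wibisono, Wu and Yang \cite{WWY} estimate a single score without a lower bound on the density. They assume that this score is regular, which excludes thin sheets, whereas here only the difference of the two scores is regular. We know of no earlier minimax result for gradients in $L^2(\mu)$ over all nonnegative $C^\beta$ designs.

We borrow several devices. Fitting the gradient of a network to a teacher is Sobolev training \cite{czarnecki}. Recentering a penalty is also the step behind iterated Tikhonov regularization, which \cite{XBX} suggest as a way to close their gap. The pilot in Section~\ref{sec:holder} is a minimax linear estimator in the sense of \cite{SY,donoho}; our contribution there is the bound on its integrated risk.

\section{Problem setup and proposed method}\label{sec:setup}

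Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. After rescaling, $\overline\Omega\subset(\frac14,\frac34)^d$, so $\Omega$ is also a subset of the torus $\T^d=\R^d/\mathbb Z^d$. Cubes are parallel to the axes. We write $Q(x,\delta)=\{y:\|y-x\|_\infty\le\delta\}$, and $3Q$ for the closed cube with the same center as $Q$ and three times its side. Since $\Omega$ is Lipschitz,
\begin{equation}\label{eq:cone}
|\Omega\cap Q(x,\delta)|\ge c_\Omega\delta^d\qquad(x\in\Omega,\ 0<\delta\le1).
\end{equation}
For $\alpha>0$ and $m=\lceil\alpha\rceil-1$, let $[g]_\alpha$ be the largest $(\alpha-m)$-H\"older constant of the derivatives of order $m$ of $g:\R^d\to\R$. Put $\|g\|_{C^\alpha}=\max_{|\nu|\le m}\|D^\nu g\|_\infty+[g]_\alpha$. Norms use Lebesgue measure unless $\mu$ is shown, and $\|g\|_{H^1(\mu)}^2=\int(g^2+|\nabla g|^2)\,d\mu$.

\begin{assumption}[Density functions]\label{ass}
The probability densities $p,q$ on $\Omega$ satisfy the following.
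\begin{enumerate}
\item $\rho=(p+q)/2$ is the restriction to $\Omega$ of a function with $\|\rho\|_{C^\beta}\le K$.
\item $q=e^{f^\star}p$ on $\Omega$, where $\|f^\star\|_{W^{1,\infty}(\R^d)}+\|f^\star\|_{H^s(\R^d)}\le K$ for an integer $s\ge2$.
\end{enumerate}
\end{assumption}
By Stein's extension theorem \cite{stein}, every pair admitted in \cite[Assumption 2.1]{XBX} satisfies Assumption~\ref{ass} with $\beta=2$. Constants, including those in $\lesssim$, depend only on $d,s,\beta,K,\Omega$ and the fixed parameters of the network class. The sample size is assumed to exceed such a constant.

\paragraph{Binary classification reformulation.}
To simplify notation, we observe $2n$ independent draws $X_i^p\sim p$ and $2n$ independent draws $X_i^q\sim q$. The first halves train the network. From the second halves we form a pilot sample. Toss fair coins $Y_1,\dots,Y_n$, and set $X_i=X^q_{n+i}$ if $Y_i=1$ and $X_i=X^p_{n+i}$ if $Y_i=0$. The pairs $(X_i,Y_i)$ are i.i.d., $X_i\sim\mu$, and
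\[
\E[Y_i\mid X_i]=\eta(X_i),\qquad \eta:=\sigma(f^\star),\qquad\sigma(z):=(1+e^{-z})^{-1}.
\]
Let $\hmu$ be the empirical measure of $X_1,\dots,X_n$, and let $\ell(y,z)=\log(1+e^z)-yz$ be the logistic loss.

\paragraph{Function class.}
We use the class $\cF=\cF_M(L,W,S,B)$ of \cite{XBX}. Its elements are the functions $f=T_M\circ g$ with $|\nabla f|\le M$ on $\Omega$. Here $g$ is a network with activation $z_+^3$, depth $L$, width $W$, and at most $S$ nonzero parameters, each bounded by $B$. The clipping map $T_M:\R\to[-M,M]$ is the identity on $[-M_0,M_0]$, and we take $T_M'$ bounded and Lipschitz. We also keep their size,
\[
N=n^{\frac{d}{d+2s-2}},\qquad W=S=B=\lceil C_{\cF}N\rceil ,
\]
where $M>M_0$, $L$ and $C_\cF$ are sufficiently large constants.

\paragraph{Proposed learning method.}
Given a vector field $v$ that estimates $\nabla\eta$, define the centered Sobolev penalty and the empirical objective
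\[
R_f=\Big|\nabla f-\frac{v}{\sigma'(f)}\Big|^2,\qquad
\widehat J_v(f)=\frac1{2n}\sum_{i=1}^n\Big[\ell(0,f(X_i^p))+\ell(1,f(X_i^q))+R_f(X_i^p)+R_f(X_i^q)\Big].
\]
The penalty of \cite{XBX} corresponds to $v=0$. Our estimator is any $\widehat f\in\cF$ with
\begin{equation}\label{eq:erm}
\widehat J_v(\widehat f)\le\inf_{f\in\cF}\widehat J_v(f)+1/n,
\end{equation}
and the estimated score difference is $\nabla\widehat f$.

The center $v$ comes from two ridge regressions. Let $h=1/\lceil n^{1/(2s+d)}\rceil$. Let $V_h$ be the space of periodic tensor-product splines on $\T^d$ with mesh $h$, degree $k=\max\{3,\lceil s\rceil\}$ and simple knots. Its dimension is $h^{-d}$. Call a half-open grid cube $Q$ that meets $\Omega$ \emph{dense} if
\[
\hmu(3Q)>3^{d+1}A\,h^{d+\beta},
\]
and \emph{sparse} otherwise, where $A$ is the constant of Lemma~\ref{lem:level}. Let $D_1$ and $D_2$ be the unions of the dense and of the sparse cubes. Let $D_j^+$ be the union of the cubes $3Q$ with $Q\subset D_j$. For $j=1,2$, put
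\begin{equation}\label{eq:ridge}
\widehat u_j=\operatorname*{arg\,min}_{u\in V_h}\ \frac1n\sum_{i:\,X_i\in D_j^+}(Y_i-u(X_i))^2+\lambda_j\|u\|_{H^s(\T^d)}^2,
\qquad \lambda_1=h^{2s},\quad\lambda_2=h^{2s+\beta}+\frac1n .
\end{equation}
On $D_j$, let $v$ be the projection of $\nabla\widehat u_j$ onto the Euclidean ball of radius $M$.

The sparse region receives the \emph{weaker} penalty. This keeps the bias small, and the linearity of \eqref{eq:ridge} in the labels lets us control the extra variance. Only one network is trained, and the pilot is discarded afterwards.

\section{Upper bound analysis}\label{sec:upper}

This section states the main result and its ingredients. The proofs are in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence rate without positivity]\label{thm:main}
Let Assumption~\ref{ass} hold with $0<\beta<2s$, and let $\widehat f$ be given by \eqref{eq:erm} and \eqref{eq:ridge}. Put
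\[
\varepsilon_n=r_n+n^{-\gamma\frac{2s+\beta}{2s+d}},
\]
multiplied by $\log n$ in the exceptional case where $\beta=d$ and $4(s-1)=(d+1)(d+2)$. For every $t\ge1$, with probability at least $1-2e^{-t}-n^{-2}$,
\begin{equation}\label{eq:main}
\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim t\,\varepsilon_n ,
\end{equation}
and $\E\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim\varepsilon_n$. Moreover:
\begin{enumerate}
\item[(i)] Outside the exceptional case, $\varepsilon_n\asymp r_n$ whenever $4(s-1)\le(\beta+1)(\beta+2)$ or $d\le\beta$. For $\beta=2$ this covers all $s\le4$.
\item[(ii)] If $\rho\ge c_0>0$ on $\Omega$, both bounds hold with $\varepsilon_n=n^{-2(s-1)/(2s+d)}$ for all $s$ and $d$, with constants depending also on $c_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
(a) Take $\beta=2$ and $s\in\{2,3,4\}$, as in \cite{XBX}. Without positivity, the rate is $n^{-2(s-1)/(2s+d)}$ unless $s=4$ and $d\le2$. In those two cases it is $n^{-3/5}$ for $d=1$ and $n^{-3/5}\log n$ for $d=2$.

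\smallskip\noindent
(b) For $\beta=2$ and every $s\ge3$, the exponent of $\varepsilon_n$ exceeds the exponent $s/(2s+d)$ of \cite{XY}, which in turn exceeds that of \eqref{eq:old}.

\smallskip\noindent
(c) The condition $\beta<2s$ loses nothing. H\"older classes are nested, and $\beta=2s-2$ already gives the rate $n^{-2(s-1)/(2s+d)}$.
\end{remark}

\paragraph{Proof outline.}
We must bound the gradient of an error function $u$ by its values, with both measured under $\mu$. Fix a length $\delta$. Where $\rho$ locally exceeds a multiple of $\delta^\beta$, a large gradient forces large values on a set of comparable mass (Lemma~\ref{lem:level}). Elsewhere $\rho$ is small, and the points at which $u$ is small relative to its gradient carry little Dirichlet energy (Lemma~\ref{lem:trans}). These facts give a sampling inequality at every scale $\delta$ (Lemma~\ref{lem:sampling}). We apply it with a different $\delta$ for each eigenvalue of the ridge problem (Proposition~\ref{prop:pilot}). An oracle inequality then passes the accuracy of the pilot to the network (Proposition~\ref{prop:oracle}).

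For $x\in\Omega$, let $m_\delta(x)=\sup_{\Omega\cap Q(x,2\delta)}\rho$.

\begin{lemma}[Level sets where the density is locally large]\label{lem:level}
Let $s>1$ be real and let Assumption~\ref{ass}(1) hold. There are constants $A\ge1$ and $c\in(0,1]$ such that, for $0<\delta\le1$, the set $\Omega_\delta=\{x\in\Omega:m_\delta(x)\ge A\delta^\beta\}$ has the following properties.
\begin{enumerate}
\item[(a)] $m_\delta(x)\lesssim\delta^{-d}\mu(Q(x,\delta))$ for $x\in\Omega_\delta$.
\item[(b)] If $Q$ is a cube of side at least $\delta$, $a>0$ and $a\ge A[g]_s\delta^{s-1}$, then
\[
\mu\{x\in Q\cap\Omega_\delta:|\nabla g(x)|\ge a\}\lesssim\mu\{x\in3Q:|g(x)|\ge ca\delta\}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Dirichlet energy near the zero set]\label{lem:trans}
For $u\in C^2(\T^d)$, $\delta>0$ and $1\le i\le d$,
\[
\int_{\{|u|\le\delta|\partial_iu|\}}(\partial_iu)^2\,dx\le8\delta\,\|\partial_iu\|_{L^2}\|\partial_i^2u\|_{L^2}.
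\]
\end{lemma}
The factor $\delta$ in this bound turns the density level $\delta^\beta$ into the sheet mass $\delta^{\beta+1}$. No description of the support is needed.

Define two quadratic forms on $V_h$:
\[
\cG_j(u)=\int_{D_j}|\nabla u|^2\,d\mu,\qquad
\cN_j(u)=\int_{D_j^+}u^2\,d\hmu+\lambda_j\|u\|_{H^s}^2 .
\]

\begin{lemma}[Sampling inequality]\label{lem:sampling}
In the setting of Theorem~\ref{thm:main}, there is an event $\mathcal E$ of probability at least $1-n^{-4}$, determined by $X_1,\dots,X_n$, on which, for all $u\in V_h$ and $0<\delta\le h$,
\begin{align}
\cG_1(u)&\lesssim h^{-2}\cN_1(u),\label{eq:G1}\\
\cG_2(u)&\lesssim\delta^{-2}\cN_2(u)+\delta^{\beta+1}\|u\|_{H^1}\|u\|_{H^2}+h^{2s}\log n\,\|u\|_{H^1}^2.\label{eq:G2}
\end{align}
\end{lemma}

\begin{proposition}[Accuracy of the pilot]\label{prop:pilot}
In the setting of Theorem~\ref{thm:main}, including case (ii), $\|v-\nabla\eta\|_{L^2(\mu)}^2\lesssim t\varepsilon_n$ with probability at least $1-2e^{-t}-3n^{-4}$.
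\end{proposition}

\begin{proposition}[Oracle inequality for the centered penalty]\label{prop:oracle}
Let $\rho\le K$, and let either Assumption~\ref{ass}(2) hold or $\|f^\star\|_{C^s}\le K$ for a real $s>1$. Let $|v|\le M$, with $v$ independent of the sample in $\widehat J_v$. With probability at least $1-n^{-4}$,
\[
\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim\|v-\nabla\eta\|_{L^2(\mu)}^2+n^{-\frac{2(s-1)}{d+2s-2}}\log n .
\]
\end{proposition}
The last term is $o(n^{-2(s-1)/(2s+d)})$, so the pilot determines the rate.

\section{Minimax lower bound}\label{sec:lower}

Let $\mathcal C_{\rm Sob}$ be the set of pairs $(p,q)$ that satisfy Assumption~\ref{ass}. Define $\mathcal C_{\rm Hol}$ in the same way, with the norm bound in part (2) replaced by $\|f^\star\|_{C^s}\le K$ for a real $s>1$. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Minimax lower bound with vanishing densities]\label{thm:lower}
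Let $\beta>0$, let $K$ be sufficiently large, and let $\mathcal C$ be $\mathcal C_{\rm Sob}$ or $\mathcal C_{\rm Hol}$. Then
\[
\inf_\psi\sup_{(p,q)\in\mathcal C}\E\|\psi-\nabla f^\star\|_{L^2(\mu)}^2\gtrsim r_n ,
\]
where $\psi$ ranges over all vector fields computed from the two samples and from $\rho$.
\end{theorem}

\noindent{\bf Technical novelties.}
The first term of $r_n$ is the bound of \cite{stone,XBX}. The second comes from the sheet described in the introduction. In that construction $p$ and $q$ are both $C^\beta$, and $f^\star$ is one of two fixed $C^\infty$ functions that vanish near $\partial\Omega$. Neither more smoothness of the ratio nor a Neumann condition removes the barrier.

\paragraph{Discussion on optimality.}
Theorem~\ref{thm:main} is optimal up to constants in cases (i) and (ii). Over $\mathcal C_{\rm Sob}$ two questions remain open. One is whether the logarithm in the exceptional case is needed. The other is the exact rate when $d>\beta$ and $4(s-1)>(\beta+1)(\beta+2)$, which lies outside the range of \cite{XBX}. The next section settles both over $\mathcal C_{\rm Hol}$ for $\beta\ge1$. Our upper bounds concern the centered penalty, and we make no claim about the case $v=0$.

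\section{Generalization to arbitrary smoothness: H\"older ratios}\label{sec:holder}

Over H\"older classes the worst-case bias of a linear estimator can be computed from the design, so the pilot can adapt to the design at every point. For $x\in\Omega$, let $w_1(x),\dots,w_n(x)\in\R^d$ minimize the strictly convex function
\begin{equation}\label{eq:weights}
\sum_{i=1}^n|w_i|^2+\sup_{\|g\|_{C^s}\le1}\Big|\sum_{i=1}^nw_i\,g(X_i)-\nabla g(x)\Big|^2 .
\end{equation}
Let $v(x)$ be the projection of $\sum_iw_i(x)Y_i$ onto the ball of radius $M$. This pilot costs more than \eqref{eq:ridge}, since it solves a convex problem at each training point. It requires no knowledge of $\beta$.

\begin{theorem}[Exact minimax rate for H\"older ratios]\label{thm:holder}
Let $s>1$, $\beta>0$ and $(p,q)\in\mathcal C_{\rm Hol}$. Let $\widehat f$ be given by \eqref{eq:erm} with the pilot \eqref{eq:weights}. Then \eqref{eq:main} and its version in expectation hold with
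\[
\varepsilon_n=r_n+n^{-\gamma'},\qquad\gamma'=\frac{(\beta+1)s}{(\beta+1)s+d}.
\]
In particular, for all $\beta\ge1$, $s>1$ and $d\ge1$, and for $K$ sufficiently large,
\[
\inf_{\widehat f}\sup_{(p,q)\in\mathcal C_{\rm Hol}}\E\|\widehat f-f^\star\|_{H^1(\mu)}^2\asymp n^{-\frac{2(s-1)}{2s+d}}+n^{-\frac{\beta+1}{\beta+3}}.
\]
\end{theorem}
The first term dominates exactly when $4(s-1)\le(\beta+1)(d+2)$. The proof is in Appendix~\ref{app:holder}.

\begin{thebibliography}{99}\small
\bibitem{AM} Y. Atchad\'e and D. Mukherjee. PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks. arXiv:2609.12301, 2026.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{BG} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
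\bibitem{czarnecki} W. Czarnecki, S. Osindero, M. Jaderberg, G. \'Swirszcz and R. Pascanu. Sobolev training for neural networks. \emph{NeurIPS}, 2017.
\bibitem{ding} Z. Ding, C. Duan, Y. Jiao and J. Z. Yang. Semi-supervised deep Sobolev regression: estimation and variable selection by ReQU neural network. arXiv:2401.04535.
\bibitem{donoho} D. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{gaiffas} S. Ga\"iffas. Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14, 2005.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HM} H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.
\bibitem{kim} D. Kim, Y. Kim, S. J. Kwon, W. Kang and I.-C. Moon. Refining generative process with discriminator guidance in score-based diffusion models. \emph{ICML}, 2023.
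\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{ouyang} Y. Ouyang, L. Xie, H. Zha and G. Cheng. Transfer learning for diffusion models. \emph{NeurIPS}, 2024.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{SY} J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.} 6, 1978.
\bibitem{schumaker} L. Schumaker. \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press, 2007.
\bibitem{stein} E. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
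\bibitem{WWY} A. Wibisono, Y. Wu and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747, 2024.
\bibitem{XBX} C. Xie, J. Blanchet and R. Xu. Sobolev regularized score difference estimation in diffusion models. \emph{ICML}, 2026. arXiv:2608.18237.
\bibitem{XY} Y. Xu and J. Z. Yang. Gradient-penalized deep learning under convex losses: joint estimation of functions and their gradients. arXiv:2612.34297, 2026.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}

\appendix
\paragraph{Appendix roadmap.}
Appendix~\ref{app:upper} lists the standard results that we use and proves the statements of Section~\ref{sec:upper} in order. Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:holder} treats H\"older ratios, reusing Lemma~\ref{lem:level} and Proposition~\ref{prop:oracle}.

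\section{Proofs for the Sobolev case (Section~\ref{sec:upper})}\label{app:upper}

\paragraph{Standard tools.}
\begin{enumerate}
\item[(T1)] \emph{Remez inequality} \cite{BG}. For each degree $m$ and each $\theta>0$ there is $c>0$ such that, for every cube $Q$ and every polynomial $P$ of degree at most $m$,
\[
|\{x\in Q:|P(x)|<c\|P\|_{L^\infty(Q)}\}|\le\theta|Q|.
\]
\item[(T2)] \emph{Relative deviations} \cite[Section 5.1]{BBL}. Let $V\ge\log n$. Consider a fixed family of sets that has at most $e^V$ members, or VC dimension at most $V/\log n$. With probability at least $1-n^{-4}$, every member $E$ satisfies $\mu(E)\le2\hmu(E)+CV/n$ and $\hmu(E)\le2\mu(E)+CV/n$.
\item[(T3)] \emph{Hoeffding's inequality in Hilbert space} \cite{pinelis}. Let $\xi_i\in[-1,1]$ be independent and centered, and let $z_i$ be fixed vectors. Then $\|\sum_i\xi_iz_i\|^2\le2t\sum_i\|z_i\|^2$ with probability at least $1-2e^{-t}$.
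\item[(T4)] \emph{Spline quasi-interpolation} \cite{schumaker}. For each mesh $b$ with $1/b\in\mathbb N$, there is a linear map $I_b$ into $V_b$ such that
\begin{gather*}
\|F-I_bF\|_{H^m}\lesssim b^{s-m}\|F\|_{H^s}\quad(m,s\text{ integers},\ 0\le m\le s),\\
\|F-I_bF\|_\infty+b\|\nabla I_bF\|_\infty\lesssim b\|\nabla F\|_\infty,\qquad
\|F-I_bF\|_{W^{1,\infty}}\lesssim b^{s-1}\|F\|_{C^s}.
\end{gather*}
The B-spline coefficients of $I_bF$ are $\mathcal O(\|F\|_\infty)$.
\item[(T5)] \emph{Entropy} \cite{KT}. A $C^s$ ball on a fixed cube has a sup-norm $\theta$-net of log-cardinality $\mathcal O(\theta^{-d/s})$.
\end{enumerate}
Under Assumption~\ref{ass}(2), Moser's composition estimate gives $\|\sigma(f^\star)-\frac12\|_{H^s}\lesssim1$. In this appendix we multiply $f^\star$ and $\eta$ by a smooth cutoff that equals one near $\overline\Omega$ and is supported in $(0,1)^d$. Both are then bounded in $H^s(\T^d)\cap W^{1,\infty}(\T^d)$. We often use $nh^{2s+d}\asymp1$.

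\subsection{Proof of Lemma~\ref{lem:level}}
\begin{proof}
Fix $x\in\Omega_\delta$, and let $T$ be the Taylor polynomial of $\rho$ at $x$ of degree $\lceil\beta\rceil-1$. On $Q(x,2\delta)$,
\[
|\rho-T|\le C_1\delta^\beta\le C_1m_\delta(x)/A .
\]
If $A\ge2C_1$, the supremum of $|T|$ on this cube is at least $m_\delta(x)/2$. By (T1), $|T|\ge c_1m_\delta(x)$ outside a subset of volume at most $c_\Omega\delta^d/4$, where $c_1$ does not depend on $A$. Take also $A\ge2C_1/c_1$. Since $\rho\ge0$ on $\Omega$, we obtain $\rho\ge c_1m_\delta(x)/2$ on $\Omega\cap Q(x,\delta)$ outside that subset. With \eqref{eq:cone}, this proves (a).

Suppose in addition that $|\nabla g(x)|\ge a$. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil s\rceil-1\ge1$. On $Q(x,2\delta)$ we have $|g-P|\lesssim[g]_s\delta^s\le a\delta/A$. By scaling and equivalence of norms on polynomials, $\sup_{Q(x,2\delta)}|P|\gtrsim\delta|\nabla P(x)|\ge a\delta$. Apply (T1) to $P$ and enlarge $A$. Then $|g|\ge ca\delta$ outside a second subset of volume at most $c_\Omega\delta^d/4$.

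Both lower bounds hold on a subset of $\Omega\cap Q(x,\delta)$ of volume at least $c_\Omega\delta^d/2$. Hence
\begin{equation}\label{eq:local}
\mu(Q(x,2\delta))\le(4\delta)^dm_\delta(x)\lesssim\mu\{y\in Q(x,\delta):|g(y)|\ge ca\delta\}.
\end{equation}
In the set on the left of (b), choose a maximal family of points with mutual $\ell^\infty$ distances greater than $2\delta$. The cubes $Q(x,2\delta)$ around these points cover the set. The cubes $Q(x,\delta)$ are disjoint and lie in $3Q$. Summing \eqref{eq:local} proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trans}}
\begin{proof}
We differentiate a weighted Pr\"ufer angle. Put $\Psi(y,z)=z^2\arctan(y/z)$ for $z\ne0$, and $\Psi(y,0)=0$. For $z\neq0$,
\[
\partial_y\Psi=\frac{z^3}{y^2+z^2},\qquad
\partial_z\Psi=2z\arctan\frac yz-\frac{yz^2}{y^2+z^2}.
\]
Both derivatives are bounded by $4|z|$, so $\Psi\in C^1(\R^2)$. The integral of $\partial_i[\Psi(u,\delta\partial_iu)]$ over the torus is zero. Therefore
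\[
\int_{\{\partial_iu\ne0\}}\frac{\delta^3(\partial_iu)^4}{u^2+\delta^2(\partial_iu)^2}\,dx\le4\delta^2\int|\partial_iu|\,|\partial_i^2u|\,dx .
\]
Where $|u|\le\delta|\partial_iu|$, the integrand on the left is at least $\delta(\partial_iu)^2/2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sampling}}
\begin{proof}
Consider the sets $\{x\in Q:|P(x)|\ge\tau\}$, where $Q$ is a closed cube, $P$ is a polynomial of degree less than $s$, and $\tau\ge0$. They have bounded VC dimension and include all closed cubes. Let $\mathcal E$ be the event in (T2) for this family, with $V\asymp\log n$. We work on $\mathcal E$.

\proofstep{Step 1: Dense and sparse cubes.}
Since $\beta<2s$, we have $\log n/n=o(h^{d+\beta})$. For a grid cube $Q$ and $x\in Q\cap\Omega$, note that $Q(x,h)\subset3Q\subset Q(x,2h)$. If $Q$ is dense, then $\mu(3Q)\ge3^dAh^{d+\beta}$, so $m_h(x)\ge Ah^\beta$. Thus
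\begin{equation}\label{eq:dense}
D_1\cap\Omega\subset\Omega_h .
\end{equation}
Put $\bar\rho_1=1$ and $\bar\rho_2=h^\beta$. For every grid cube $Q\subset D_j$,
\begin{equation}\label{eq:mass}
\mu(3Q)+\hmu(3Q)\lesssim\bar\rho_jh^d,\qquad \rho\le C_2\bar\rho_j\ \text{ on }\Omega\cap3Q .
\end{equation}
For $j=1$, this follows from $\rho\le K$. For $j=2$, the first bound follows from the definition of a sparse cube. For the second, pick $x\in Q\cap\Omega$ and use Lemma~\ref{lem:level}(a) if $x\in\Omega_h$, or $m_h(x)<Ah^\beta$ if not.

\proofstep{Step 2: A bound on one cube.}
Fix $Q\subset D_j$ and $u\in V_h$. After rescaling by $h$, the splines on $3Q$ form a fixed finite-dimensional space. On this space the seminorm $|\cdot|_{H^s}$ vanishes exactly on the polynomials of degree less than $s$. So there is such a polynomial $P$ with
\[
\sup_{3Q}\big(|u-P|+h|\nabla(u-P)|\big)\le e_Q:=Ch^{s-d/2}|u|_{H^s(3Q)} .
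\]
Likewise $a_Q:=\sup_Q|\nabla u|\lesssim h^{-d/2}\|\nabla u\|_{L^2(Q)}$. Put $\Phi=\min\{|P|/\delta,a_Q\}$.

On $Q$ we have $|\nabla u|\le\min\{|\nabla P|,a_Q\}+e_Q/\delta$. Since $[P]_s=0$, Lemma~\ref{lem:level}(b) applies to $P$ for every $a>0$. Integrating it against $2a\,da$ over $(0,a_Q)$ gives
\[
\int_{Q\cap\Omega_\delta}|\nabla u|^2d\mu\lesssim\int_{3Q}\Phi^2d\mu+\delta^{-2}e_Q^2\,\mu(Q).
\]
At a point of $(Q\cap\Omega)\setminus\Omega_\delta$ we have $\rho<A\delta^\beta$. For each $i$, either $|u|\le\delta|\partial_iu|$, or else
\[
|\partial_iu|\le\min\{|u|/\delta,a_Q\}\le\Phi+e_Q/\delta .
\]
Combining these cases,
\begin{equation}\label{eq:cube}
\int_Q|\nabla u|^2d\mu\lesssim\int_{3Q}\Phi^2d\mu+\frac{e_Q^2\,\mu(Q)}{\delta^2}
+\delta^\beta\sum_{i=1}^d\int_{(Q\cap\Omega)\setminus\Omega_\delta}(\partial_iu)^2\,\mathbf 1_{\{|u|\le\delta|\partial_iu|\}}\,dx .
\end{equation}

\proofstep{Step 3: Passing to the sample and summing.}
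By the definition of $\mathcal E$,
\[
\int_{3Q}\Phi^2d\mu=\int_0^{a_Q}2a\,\mu\{x\in3Q:|P|\ge a\delta\}\,da
\lesssim\frac1{\delta^2}\int_{3Q}(u^2+e_Q^2)\,d\hmu+a_Q^2\frac{\log n}n .
\]
Because $\Phi$ is truncated, the last term has no factor $\delta^{-2}$. Insert this bound in \eqref{eq:cube} and sum over $Q\subset D_j$. The cubes $3Q$ have bounded overlap. By \eqref{eq:mass}, the terms with $e_Q$ sum to at most
\[
C\delta^{-2}\bar\rho_jh^{2s}\|u\|_{H^s}^2\lesssim\delta^{-2}\cN_j(u).
\]
The terms with $a_Q$ sum to at most $Ch^{2s}\log n\,\|u\|_{H^1}^2$. By Lemma~\ref{lem:trans}, the last terms of \eqref{eq:cube} sum to at most $C\delta^{\beta+1}\|u\|_{H^1}\|u\|_{H^2}$. This proves \eqref{eq:G2}.

For $j=1$ take $\delta=h$. The last term of \eqref{eq:cube} then vanishes by \eqref{eq:dense}, and $h^{2s}\log n\,\|u\|_{H^1}^2\lesssim h^{-2}\cN_1(u)$. This proves \eqref{eq:G1}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pilot}}
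\begin{proof}
Since $|\nabla\eta|\le M$ on $\Omega$, the projection in the definition of $v$ can only reduce the error. Let $\kappa_{j,1}\ge\dots\ge\kappa_{j,h^{-d}}$ be the eigenvalues of $\cG_j$ relative to $\cN_j$. Let $(\phi_{j,l})_l$ be an $\cN_j$-orthonormal eigenbasis of $V_h$. With $\xi_i=Y_i-\eta(X_i)$, the normal equations of \eqref{eq:ridge} give
\[
\widehat u_j=\bar u_j+\frac1n\sum_{i=1}^n\xi_ik_{j,i},\qquad
k_{j,i}=\mathbf 1_{\{X_i\in D_j^+\}}\sum_l\phi_{j,l}(X_i)\,\phi_{j,l},
\]
where $\bar u_j$ solves \eqref{eq:ridge} with $\eta(X_i)$ in place of $Y_i$.

\proofstep{Step 1: Bias.}
Let $u_0=I_h\eta$. By (T4), $\|\eta-u_0\|_{L^2}\lesssim h^s$, $\|\eta-u_0\|_\infty\lesssim h$ and $\|u_0\|_{H^s}\lesssim1$. Apply Bernstein's inequality to the fixed functions $(\eta-u_0)^2\mathbf 1_{\{\rho\le C_2\bar\rho_j\}}$, $j=1,2$. By \eqref{eq:mass}, on $\mathcal E$ and outside a further event of probability $2n^{-4}$,
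\[
\int_{D_j^+}(\eta-u_0)^2d\hmu\lesssim\bar\rho_jh^{2s}+\frac{h^2\log n}n\lesssim\lambda_j .
\]
The noiseless objective is therefore $\mathcal O(\lambda_j)$ at $u_0$, and hence at its minimizer $\bar u_j$. So $\cN_j(\bar u_j-u_0)\lesssim\lambda_j$ and $\cG_j(\bar u_j-u_0)\lesssim\lambda_j\kappa_{j,1}$. Also $\|\nabla(u_0-\eta)\|_{L^2(\mu)}^2\lesssim h^{2s-2}$ by (T4).

\proofstep{Step 2: Noise.}
We have
\[
\frac1{n^2}\sum_i\cG_j(k_{j,i})=\frac1n\sum_l\kappa_{j,l}\int_{D_j^+}\phi_{j,l}^2\,d\hmu\le\frac1n\sum_l\kappa_{j,l}.
\]
Conditionally on the design, apply (T3) to $z_i=n^{-1}\sum_j\mathbf 1_{D_j}\nabla k_{j,i}\in L^2(\mu;\R^d)$. With the stated probability,
\begin{equation}\label{eq:biasvar}
\|v-\nabla\eta\|_{L^2(\mu)}^2\lesssim h^{2s-2}+\sum_{j=1}^2\Big(\lambda_j\kappa_{j,1}+\frac tn\sum_l\kappa_{j,l}\Big).
\end{equation}
By \eqref{eq:G1}, $\kappa_{1,l}\lesssim h^{-2}$, so the term $j=1$ is $\mathcal O(th^{2s-2})$. If $\rho\ge c_0$, then \eqref{eq:mass} forces $D_2=\emptyset$ for large $n$. This proves case (ii).

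\proofstep{Step 3: Eigenvalues in the sparse region.}
Write $\lambda=\lambda_2$ and fix $l$. Suppose that $u\in V_h$ is $L^2$-orthogonal to the first $l-1$ real eigenfunctions of the Laplacian on $\T^d$. Its remaining frequencies $\zeta$ satisfy $1+|\zeta|\gtrsim l^{1/d}$. Hence $\|u\|_{H^m}\lesssim l^{-(s-m)/d}\|u\|_{H^s}$ for $m=1,2$, while $\|u\|_{H^s}^2\le\cN_2(u)/\lambda$. Use \eqref{eq:G2} with
\[
\delta=\min\{h,\delta_l\},\qquad\delta_l:=\big(\lambda\,l^{(2s-3)/d}\big)^{1/(\beta+3)} .
\]
Its middle term is at most $C\delta^{\beta+1}\delta_l^{-\beta-3}\cN_2(u)\le C\delta_l^{-2}\cN_2(u)$. We imposed $l-1$ linear conditions on $u$, so the min--max principle gives
\begin{equation}\label{eq:eig}
\kappa_{2,l}\lesssim h^{-2}+\delta_l^{-2}+\lambda^{-1}h^{2s}\,l^{-(2s-2)/d}\log n .
\end{equation}
Since $\lambda\lesssim h^{2s}$ and $1-2/(\beta+3)=\gamma$, it follows that $\lambda\kappa_{2,1}\lesssim h^{2s-2}+\lambda^\gamma$.

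\proofstep{Step 4: Summing the eigenvalues.}
Sum \eqref{eq:eig} over $l\le h^{-d}$ and divide by $n$. The first term gives $\mathcal O(h^{2s-2})$. Since $n\lambda\asymp1+h^{\beta-d}$ and $\beta<2s$, the third gives at most a constant times
\[
\frac{h^{2s}\log^2n}{n\lambda}\,(1+h^{2s-2-d})\lesssim(h^{2s}+h^{4s-2-\beta})\log^2n\lesssim h^{2s-2}.
\]
The second term, $\delta_l^{-2}$, is a multiple of a power of $l$. If this power is not $-1$, then $n^{-1}\sum_l\delta_l^{-2}\lesssim E_1+E_2$, where
\[
E_1=\frac{\delta_1^{-2}}n=\frac{\lambda^\gamma}{n\lambda}\le\lambda^\gamma,\qquad
E_2=\frac{h^{-d}\,\delta_{h^{-d}}^{-2}}n\asymp h^{2s-2}\Big(\frac{h^{2s+\beta}}\lambda\Big)^{\frac2{\beta+3}}\le h^{2s-2}.
\]
The power is $-1$ when $2(2s-3)=d(\beta+3)$. In that case $E_1=E_2$, and $n^{-1}\sum_l\delta_l^{-2}\lesssim E_1\log n$. If $\beta<d$, the factor $1/(n\lambda)$ in $E_1$ absorbs the logarithm. If $\beta>d$, the last factor of $E_2$ absorbs it. What is left, $\beta=d$, is the exceptional case.

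Thus the right side of \eqref{eq:biasvar} is $\mathcal O(t(h^{2s-2}+\lambda^\gamma))$, with a factor $\log n$ in the exceptional case. Finally, $\lambda^\gamma\asymp n^{-\gamma}+n^{-\gamma(2s+\beta)/(2s+d)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}
\begin{proof}
We condition on $v$.

\proofstep{Step 1: Approximation and entropy.}
The construction follows \cite[Appendix A]{XBX}, extended to splines of any degree. We have
\[
z^3=z_+^3-(-z)_+^3,\qquad6z^2=(z+1)^3-(z-1)^3-2,\qquad6z=(z+1)^3+(z-1)^3-2z^3 .
\]
So networks of fixed size compute the identity, products, and $z_+^k=z_+^3z^{k-3}$ exactly. They therefore compute a tensor-product cardinal B-spline exactly. Take $b\asymp N^{-1/d}$. On $\Omega$, the function $f_0=I_bf^\star$ is a sum of $\mathcal O(N)$ such networks, with parameters of size $\mathcal O(1/b)$. By (T4), $\|f_0\|_{W^{1,\infty}}\le M_0$ if $M_0$ is a large multiple of $K$. Hence $f_0\in\cF$. By (T4) and $\rho\le K$,
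\[
\|f_0-f^\star\|_{H^1(\mu)}^2\lesssim N^{-2(s-1)/d}.
\]

There are at most $(CW^2)^S$ sparsity patterns. The depth is fixed, so for each pattern the map from the parameters to $(f,\nabla f)$ is Lipschitz in the sup norm on $\Omega$, with a constant polynomial in $W$ and $B$. Thus $\cF$ contains a $1/n$-net for the $W^{1,\infty}(\Omega)$ norm with log-cardinality $\mathcal O(N\log n)$.

\proofstep{Step 2: Concentration.}
Put $\varphi_f(x,y)=\ell(y,f(x))-\ell(y,f^\star(x))+R_f(x)$ and
\[
Z_i(f)=\tfrac12\varphi_f(X_i^p,0)+\tfrac12\varphi_f(X_i^q,1),\qquad\cL(f)=\E Z_i(f).
\]
The average $\widehat\cL(f)$ of the $Z_i(f)$ differs from $\widehat J_v(f)$ by a term that does not depend on $f$. The conditional logistic risk is minimized at $f^\star(x)$, and its second derivative $\sigma'$ is bounded above and below on $[-M,M]$. Hence
\begin{equation}\label{eq:excess}
\cL(f)\asymp\|f-f^\star\|_{L^2(\mu)}^2+\int R_f\,d\mu .
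\end{equation}
As $\ell$ is Lipschitz and $R_f$ is bounded, $|Z_i(f)|\lesssim1$ and $\E Z_i(f)^2\lesssim\cL(f)$. Apply Bernstein's inequality and a union bound over the net. Since $\varphi_f$ is Lipschitz in $(f,\nabla f)$, with probability at least $1-n^{-4}$,
\[
|\widehat\cL(f)-\cL(f)|\le\tfrac12\cL(f)+CN\log n/n\qquad\text{for all }f\in\cF .
\]
By \eqref{eq:erm}, $\cL(\widehat f)\le3\cL(f_0)+CN\log n/n$.

\proofstep{Step 3: Conversion to the $H^1(\mu)$ error.}
On $\Omega$ we have $\nabla f^\star=\nabla\eta/\sigma'(f^\star)$, and so
\[
\nabla f-\frac v{\sigma'(f)}=\nabla(f-f^\star)+\nabla\eta\Big(\frac1{\sigma'(f^\star)}-\frac1{\sigma'(f)}\Big)+\frac{\nabla\eta-v}{\sigma'(f)} .
\]
The last two terms are $\mathcal O(|f-f^\star|+|v-\nabla\eta|)$. By \eqref{eq:excess}, each of $\cL(f)$ and $\|f-f^\star\|_{H^1(\mu)}^2$ is at most a constant times the sum of the other and $\|v-\nabla\eta\|_{L^2(\mu)}^2$. Apply this to $\widehat f$ and to $f_0$, and note that $N^{-2(s-1)/d}=N/n=n^{-2(s-1)/(d+2s-2)}$.
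\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Propositions~\ref{prop:pilot} and~\ref{prop:oracle} give \eqref{eq:main}, also in case (ii). The error is bounded by a constant, so integrating the tail bound gives $\E\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim\varepsilon_n+n^{-2}\lesssim\varepsilon_n$.

For (i), the inequality $\gamma(2s+\beta)\ge2(s-1)$ is equivalent to $4(s-1)\le(\beta+1)(\beta+2)$. If instead $d\le\beta$, then $(2s+\beta)/(2s+d)\ge1$. In either case the second term of $\varepsilon_n$ is at most $r_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Minimax lower bound}\label{app:lower}
\begin{proof}
Given a density $\rho$ and a function $f$ with $\int(\sigma(f)-\frac12)\,d\mu=0$, put $q_f=2\sigma(f)\rho$ and $p_f=2\sigma(-f)\rho$. These are densities with mixture $\rho$ and log-ratio $f$. Let $\mathbb P_f$ be the law of the data. The divergence between two Bernoulli laws with logits $z,z'$ is at most $(z-z')^2/8$. Hence
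\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})=2n\big[\mathrm{KL}(p_f\|p_{f'})+\mathrm{KL}(q_f\|q_{f'})\big]\le\frac n2\|f-f'\|_{L^2(\mu)}^2 .
\end{equation}

\proofstep{Step 1: The classical term.}
Let $\rho$ be uniform on $\Omega$. Choose disjoint cubes in $\Omega$ with side $h$ and centers $x_\nu$, their number being of order $h^{-d}$. Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ that is odd in its first variable. For signs $\tau_\nu$, put
\[
f_\tau=h^s\sum_\nu\tau_\nu\,\chi\big((\cdot-x_\nu)/h\big).
\]
The normalization holds because $\sigma-\frac12$ is odd. The pairs belong to $\mathcal C$ when $K$ is large. Changing one sign gives a divergence $\mathcal O(nh^{2s+d})=\mathcal O(1)$ by \eqref{eq:kl}. It changes the gradient on the corresponding cube by an amount of order $h^{2s-2+d}$ in squared $L^2(\mu)$ norm. Assouad's lemma \cite[Chapter 2]{tsybakov} gives a lower bound of order $h^{2s-2}$.

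\proofstep{Step 2: A thin sheet.}
Choose two disjoint closed balls in $\Omega$. Translate so that the first is $\{|x|\le2r\}$, and let $\rho_0$ be a smooth density supported in the second. Let $\chi_0\in C_c^\infty((-1,1))$ be even, nonnegative and equal to one near zero. With $\delta=n^{-1/(\beta+3)}$, put
\[
\rho_{\rm sh}(x)=\delta^\beta\chi_0(x_1/\delta)\,\chi_0(|x|/r),\qquad
m=\int\rho_{\rm sh}\asymp\delta^{\beta+1},\qquad
\rho=\rho_{\rm sh}+(1-m)\rho_0 .
\]
Then $\rho$ is a density and $\|\rho\|_{C^\beta}$ is bounded uniformly in $n$. Let $f_\pm(x)=\pm x_1\chi_1(x)$, where $\chi_1$ is smooth, equals one near $\{|x|\le r\}$, and is supported in $\{|x|<2r\}$. The normalization holds by symmetry in $x_1$, and both pairs belong to $\mathcal C$ when $K$ is large. Moreover,
\[
\|f_+-f_-\|_{L^2(\mu)}^2\le4\delta^2m\lesssim1/n,\qquad\|\nabla f_+-\nabla f_-\|_{L^2(\mu)}^2=4m\asymp n^{-\gamma}.
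\]
By \eqref{eq:kl} the divergence is bounded. The two-point method \cite[Theorem 2.2]{tsybakov} gives a lower bound of order $n^{-\gamma}$.

Within each step all hypotheses share the same $\rho$, so knowing $\rho$ does not help. The larger of the two bounds is of order $r_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:holder}: H\"older ratios}\label{app:holder}
\begin{proof}
Define
\[
\mathcal B=\Big\{g:\ \|g\|_{C^s}\le1,\ \sum_{i=1}^ng(X_i)^2\le1\Big\},\qquad\omega(x)=\sup_{g\in\mathcal B}|\nabla g(x)|\le\sqrt d .
\]
The main task is to bound $\int\omega^2d\mu$.

\proofstep{Step 1: Reduction to the modulus $\omega$.}
This step is the duality of \cite{donoho}. Give $C^s\times\R^n$ the norm $\max\{\|g\|_{C^s},|y|\}$. On the subspace of pairs $(g,(g(X_i))_i)$, the functional $g\mapsto\partial_jg(x)$ has norm at most $\omega(x)$. By the Hahn--Banach theorem,
\[
\partial_jg(x)=\sum_iw_{ij}\,g(X_i)+\Lambda_j(g),\qquad\Big(\sum_iw_{ij}^2\Big)^{1/2}+\|\Lambda_j\|\le\omega(x).
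\]
So the minimum of \eqref{eq:weights} is at most $d\,\omega(x)^2$. Since $\|\eta\|_{C^s}\lesssim1$, the conditional bias of $\sum_iw_i(x)Y_i$ is $\mathcal O(\omega(x))$. Apply (T3), conditionally on the design, to $z_i=w_i(\cdot)\in L^2(\mu;\R^d)$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:modulus}
\|v-\nabla\eta\|_{L^2(\mu)}^2\lesssim t\int\omega^2\,d\mu .
\end{equation}

In Steps 2--4 we fix a dyadic scale $b\in[h,1]$, a deterministic length $\delta\in[1/n,b]$, and a dyadic cube $Q\subset[0,1]^d$ of side $b$. Let $P_g$ be the Taylor polynomial of degree $\lceil s\rceil-1$ of $g$ at the center $x_Q$ of $Q$. For $\|g\|_{C^s}\le1$,
\begin{equation}\label{eq:taylor}
|\nabla g-\nabla P_g|\le C_0b^{s-1}\quad\text{on }Q .
\end{equation}
Put $a=\max\{A,4\sqrt d\,C_0\}\,b^{s-1}$.

\proofstep{Step 2: A bounded number of functions controls $\omega$ on $Q$.}
The set $\{P_g:g\in\mathcal B\}$ is bounded and spans a space of dimension $D\lesssim1$. As in the construction of an Auerbach basis, choose $g_1,\dots,g_D\in\mathcal B$ whose Taylor polynomials have absolute determinant at least half the supremum. By Cramer's rule, every $P_g$ with $g\in\mathcal B$ is a combination of the $P_{g_l}$ with coefficients in $[-2,2]$. By \eqref{eq:taylor},
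\[
\omega\le2\sum_{l=1}^D|\nabla g_l|+(2D+1)C_0b^{s-1}\quad\text{on }Q .\]
Hence, for a sufficiently large constant $C_3\ge\sqrt d$,
\begin{equation}\label{eq:witness}
\mu\{x\in Q:\omega(x)>C_3b^{s-1}\}\lesssim\sup_{g\in\mathcal B}\mu\{x\in Q:|\nabla g(x)|\ge a\}.
\end{equation}

\proofstep{Step 3: From gradients to values.}
Fix $g\in\mathcal B$. We first show, by a counting argument in the spirit of \cite{yomdin}, that
\begin{equation}\label{eq:volume}
|\{x\in Q:|\nabla g|\ge a,\ |g|\le a\delta\}|\lesssim\delta b^{d-1}.
\end{equation}
At a point of this set, $|\partial_ig|\ge a/\sqrt d$ for some $i$. By \eqref{eq:taylor}, $|\partial_iP_g|>a/(2\sqrt d)$ there. On any segment of $Q$ parallel to the $i$th axis, this polynomial inequality defines a bounded number of intervals. On each of them $|\partial_ig|\ge a/(4\sqrt d)$. So $g$ is monotone on the interval, and $\{|g|\le a\delta\}$ meets it in length at most $8\sqrt d\,\delta$. Fubini's theorem gives \eqref{eq:volume}.

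On $\Omega_\delta$ we use Lemma~\ref{lem:level}(b), which applies because $a\ge A\delta^{s-1}$. On $\Omega\setminus\Omega_\delta$ we use $\rho<A\delta^\beta$ and \eqref{eq:volume} for the points with $|g|\le a\delta$. With $\tau=ca\delta$, this gives
\begin{equation}\label{eq:gradval}
\mu\{x\in Q:|\nabla g|\ge a\}\lesssim\mu\{x\in3Q:|g|\ge\tau\}+\delta^{\beta+1}b^{d-1}.
\end{equation}

\proofstep{Step 4: From values to the sample.}
The restriction to $3Q$ of the unit ball of $C^s$ has a sup-norm $\tau/4$-net of log-cardinality $\mathcal O(V)$, where
\[
V=(b/\delta)^{d/s}+\log n .
\]
Indeed, discretizing the coefficients of $P_g$ costs $\mathcal O(\log n)$. The rescaled remainder $b^{-s}(g-P_g)(x_Q+b\,\cdot)$ lies in a fixed $C^s$ ball, and (T5) applies to it with $\theta=\tau/(8b^s)\asymp\delta/b$.

If $g'$ is the element of the net nearest to $g$, then
\[
\{|g|\ge\tau\}\subset\{|g'|\ge3\tau/4\}\subset\{|g|\ge\tau/2\}\qquad\text{within }3Q .
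\]
Apply (T2) to the middle sets, for all $g'$ and all $b^{-d}\lesssim n$ cubes $Q$. For $g\in\mathcal B$ we have $\hmu\{|g|\ge\tau/2\}\le4/(n\tau^2)$. So with probability at least $1-n^{-4}$, for all $Q$ and all $g\in\mathcal B$,
\[
\mu\{x\in3Q:|g|\ge\tau\}\lesssim\frac1{n\tau^2}+\frac Vn .
\]
Combine this with \eqref{eq:witness} and \eqref{eq:gradval}, and sum over the cubes. Writing $\delta=\theta b$, we obtain
\begin{equation}\label{eq:scale}
\mu\{\omega>C_3b^{s-1}\}\lesssim\frac{\theta^{-2}}{nb^{2s+d}}+\frac{\theta^{-d/s}+\log n}{nb^d}+b^\beta\theta^{\beta+1}.
\end{equation}

\proofstep{Step 5: Summing over scales.}
For each $b$, take $\theta=\min\{1,\max\{\theta_1,\theta_2\}\}$, where
\[
\theta_1=(nb^{2s+d+\beta})^{-1/(\beta+3)},\qquad\theta_2=(nb^{d+\beta})^{-1/(\beta+1+d/s)} .
\]
Then $\delta\ge n^{-1/3}h\ge1/n$, as required. There are $\mathcal O(\log n)$ scales, so \eqref{eq:scale} holds for all of them with probability at least $1-n^{-3}$. Since $\omega\le C_3$,
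\begin{align*}
\int\omega^2d\mu&\lesssim h^{2s-2}+\sum_bb^{2s-2}\,\mu\{\omega>C_3b^{s-1}\}\\
&\lesssim h^{2s-2}+\sum_b\Big[\frac{b^{-d-2}}n+\frac{b^{2s-2-d}\log n}n+b^{2s-2+\beta}\theta_1^{\beta+1}+b^{2s-2+\beta}\theta_2^{\beta+1}\Big].
\end{align*}
The first term in brackets sums to $\mathcal O(h^{2s-2})$. The second sums to $\mathcal O((n^{-1}+h^{4s-2})\log^2n)$, which is smaller.

Each of the last two terms is a multiple of a power of $b$. At $b=1$ they equal $n^{-\gamma}$ and $n^{-\gamma'}$. At $b=h$ they are of order
\[
h^{2s-2}\,h^{\beta(1-\gamma)}\qquad\text{and}\qquad h^{2s-2}\,h^{\beta(1-\gamma')+2s\gamma'},
\]
and both are polynomially smaller than $h^{2s-2}$. If the power of $b$ is positive, the sum is geometric and is bounded by a constant times the value at $b=1$. Otherwise it is bounded by $C\log n$ times the value at $b=h$. Therefore
\[
\int\omega^2d\mu\lesssim h^{2s-2}+n^{-\gamma}+n^{-\gamma'}\asymp\varepsilon_n .
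\]

Together with \eqref{eq:modulus} and Proposition~\ref{prop:oracle}, this proves \eqref{eq:main}. The bound in expectation follows as for Theorem~\ref{thm:main}. If $\beta\ge1$, then $\gamma'\ge2s/(2s+d)$, so $\varepsilon_n\asymp r_n$. Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

\end{document}
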